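# Iterated-Logarithm Rates for Gaussian Mixtures and Singular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for learning a mixture of $k\ge2$ Gaussians in $\mathbb R^d$ from $n$ samples, in squared Hellinger distance. The parametric rate $1/n$ was known for bounded means and a common known covariance. Beyond that case, the known bounds differed by a factor of $\log n$.

We show that the usual answer is neither $1/n$ nor $(\log n)/n$. For covariances with eigenvalues in $[1,\kappa]$, the rate is $1/n$ if the means are bounded and $\kappa<2$, and it is $(\log\log n)/n$ otherwise. For $\kappa\ge2$ and large $n$, the risk equals $kd^2(\log\log n)/n$ up to absolute constants.

The upper bounds follow from two general theorems that need neither identifiability nor a nondegenerate Fisher information. Every compact analytic model is learnable at rate $(\log\log n)/n$, and at rate $1/n$ if it is analytic in a $\chi^2$-type norm. Both theorems apply to deep tanh networks.

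## 1 Introduction

A statistical model is *singular* if its parameters are not identifiable or its Fisher information degenerates. Mixture models and neural networks are the main examples (Watanabe, 2009). In a mixture, components can merge or lose their weight, and classical parametric theory breaks down near such configurations. We study how much this costs in the worst case.

**Definition.** The *minimax risk* of a set $\mathcal M$ of probability densities is
$$\mathcal R_n(\mathcal M)=\inf_{\hat p}\sup_{p\in\mathcal M}\mathbb E_p\,H^2(\hat p,p),\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2,$$
where the estimator $\hat p$ is computed from $n$ independent samples from $p$.

A regular model with $P$ parameters has risk of order $P/n$. For singular models, covering the parameter space gives $P(\log n)/n$. This is the standard guarantee for finite mixtures (Ho & Nguyen, 2016; Lecestre, 2023), and the same logarithm appears for neural networks (Barron, 1994).

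Doss, Wu, Yang and Zhou (2023) removed the logarithm for Gaussian mixtures with bounded means and identity covariance. They discuss unbounded means and unknown covariances as further directions. To our knowledge, the rate has remained open in both settings, even for two components on the line.

**Main goal.** Find the exact order of $\mathcal R_n$ for finite Gaussian mixtures, and the largest order possible for a compact analytic model.

**Main results.**

1. **A general upper bound.** Every compact analytic model with $P$ parameters has risk $O(P(\log\log n)/n)$ for large $n$, with an absolute constant (Theorem 4.1).
2. **A condition for the parametric rate.** Analyticity in a $\chi^2$-type norm gives risk $O(1/n)$ (Theorem 4.2).
3. **Exact rates for Gaussian mixtures.** For fixed $k\ge2$ and $d$, the rates are those in the table below (Theorem 4.3). They also show that the general bound is sharp in both $P$ and $n$.
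4. **Neural networks.** Tanh networks with bounded weights incur no $\log n$ factor (Corollary 4.4), whereas three ReLU units already do.

| Covariance eigenvalues in $[1,\kappa]$ | Bounded means | Unbounded means |
|---|---|---|
| $\kappa=1$ | $1/n$ (Doss et al., 2023) | $(\log\log n)/n$ |
| $1<\kappa<2$ | $1/n$ | $(\log\log n)/n$ |
| $2\le\kappa<\infty$ | $(\log\log n)/n$ | $(\log\log n)/n$ |

With no restriction on means or covariances, the rate is $(\log n)/n$.

## 2 Problem setting

### 2.1 Theoretical background

Densities are taken with respect to a $\sigma$-finite measure $\lambda$. The letters $c,C$ denote positive absolute constants, while $\asymp$ may hide constants that depend on the model. We use the inequalities $H^2(f,g)\le\|f-g\|_1\le2H(f,g)$.

**Local entropy.** Let $N(\mathcal M,r)$ be the largest number of elements of $\mathcal M$ that lie within Hellinger distance $r$ of a single $f\in\mathcal M$ and are pairwise more than $r/2$ apart. We use the following form of the Le Cam–Birgé theorem.

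**Proposition 2.1** (Le Cam, 1973; Birgé, 2006). *Let $E\ge1$, and suppose that $\log N(\mathcal M,r)\le E$ for all $r\ge n^{-1/2}$. There is an estimator with values in $\mathcal M$ such that, for every density $p$,*
$$\mathbb E_pH^2(\hat p,p)\le C\Big(\inf_{g\in\mathcal M}H^2(p,g)+\frac En\Big).$$

Birgé states the hypothesis in terms of nets. It follows from ours by iteration: for $\eta\ge n^{-1/2}$, a subset with pairwise distances above $2\eta$ has at most $e^{jE}$ points in any ball of radius $2^j\eta$ centered in $\mathcal M$.

**Analytic models.** Let $\mathcal B$ be a Banach space of functions. A model is *compact analytic in $\mathcal B$* if it equals $F(\Theta)$, where $\Theta\subset\mathbb R^P$ is compact and $F$ is a real-analytic map from a neighborhood of $\Theta$ into $\mathcal B$. The default space is $L^1(\lambda)$. For explicit bounds we use a quantitative version.

**Definition 2.2.** A model is *$(P,J,K)$-analytic* if it is contained in $\bigcup_{j=1}^JF_j([-1,1]^P)$, where each $F_j$ is a holomorphic map from $\{z\in\mathbb C^P:\|z\|_\infty<2\}$ into complex $L^1(\lambda)$ with $\|F_j(z)\|_1\le K$.

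By compactness, every compact analytic model is $(P,J,K)$-analytic for some $J,K$. To verify that a map into a weighted $L^1$ or $L^2$ space is holomorphic, it suffices to check that it is holomorphic pointwise and locally dominated by a function in that space. This follows from Cauchy's formula.

**Gaussian mixtures.** For $R\in(0,\infty]$ and $\kappa\in[1,\infty)$, let $\mathcal G_{k,d}(R,\kappa)$ consist of the mixtures
$$\sum_{i=1}^kw_i\,\mathcal N(\mu_i,\Sigma_i),\qquad |\mu_i|\le R,\qquad I\preceq\Sigma_i\preceq\kappa I .$$
Weights may vanish and components may coincide. By rescaling, only the ratio $\kappa$ of the two eigenvalue bounds matters.

### 2.2 Existing methods

Singular learning theory gives $1/n$ asymptotics for a fixed true distribution (Watanabe, 2009). Similarly, Gassiat and van Handel (2014) bound the local entropy of location mixtures around a fixed mixture. These results do not give uniform control when the truth approaches a singularity as $n$ grows. Doss et al. (2023) obtain uniform bounds by showing that finitely many moments determine the Hellinger distance up to constants. Our Theorem 4.2 extends that principle.

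In total variation, Ashtiani et al. (2020) determine the sample complexity $kd^2/\varepsilon^2$ of arbitrary Gaussian mixtures up to logarithmic factors. In Hellinger distance, a VC-subgraph class of densities of dimension $V$ has risk at most $CV(\log n)/n$ (Baraud & Birgé, 2018).

Our lower bounds have precedents in hypothesis testing. With unbounded means, the likelihood ratio statistic for homogeneity diverges like $\log\log n$ (Hartigan, 1985; Liu & Shao, 2004). The variance ratio $2$ is where the Fisher information for a mixing weight becomes infinite (Chen & Li, 2009), and it is also a threshold in sparse mixture detection (Cai et al., 2011).

## 3 Proposed method

We bound local entropy in three steps. First, we approximate the model by a polynomial in its parameters, for which degree $O(\log n)$ suffices. Next, we separate the points of a local packing by random linear threshold tests. Finally, we count the sign patterns of the resulting polynomials. The count depends on the logarithm of the degree, and this is the source of $\log\log n$.

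Covering numbers of polynomial images in Euclidean space were studied by Zhang and Kileel (2023). Here we need a bound in Hellinger distance, with no dependence on an ambient dimension.

**Lemma 3.1.** *Let $Q$ be a polynomial map of degree at most $D\ge1$ from $\mathbb R^P$ into a real vector space, and let $\theta_1,\dots,\theta_M\in\mathbb R^P$. Suppose that, for each $i\ne j$, a random affine functional gives $Q(\theta_i)$ and $Q(\theta_j)$ different signs with probability at least $\beta$. Then $\log M\le CP\log(2D/\beta)$.*

*Proof.* Draw $m=P+\lceil2\beta^{-1}\log M\rceil$ independent copies of the functional. By a union bound, some outcome gives the $M$ points distinct sign vectors. A system of $m\ge P$ polynomials of degree at most $D$ in $P$ variables has at most $(8eDm/P)^P$ sign vectors (Warren, 1968; Goldberg & Jerrum, 1995). Hence $y=(\log M)/P$ satisfies
$$y\le\log(16eD/\beta)+\log(1+y).$$
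The claim follows from $\log(1+y)\le1+y/2$. ∎

Near a density $f$, the squared Hellinger distance is quadratic in perturbations smaller than $f$ and linear in larger ones. Our tests must respond correctly to both. We use
$$\ell(h)=\sum_l\xi_l\,\frac{h(X_l)}{f(X_l)+U_l},\tag{1}$$
where the $\xi_l$ are independent standard Gaussians and $(X_l,U_l)$ is a Poisson process with intensity $r^{-2}\,d\lambda\,du$ on $u>0$, restricted to a set of finite intensity. This interpolates between the Gaussian and Cauchy projections used in locality-sensitive hashing (Datar et al., 2004).

**Theorem 3.2** (Proof in Appendix A.1). *Let $Q:\mathbb R^P\to L^1(\lambda)$ be a polynomial of degree at most $D\ge1$. Suppose that densities $f,g_1,\dots,g_M$ and parameters $\theta_i$ satisfy*
$$H(f,g_i)\le r,\qquad H(g_i,g_j)>r/2\ \ (i\ne j),\qquad\|g_i-Q(\theta_i)\|_1\le r^2/1600 .$$
*Then $\log M\le CP\log(2D)$.*

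## 4 Theoretical results

We begin with the bound for arbitrary analytic models.

**Theorem 4.1.** *Let $\mathcal M$ be $(P,J,K)$-analytic and let $n\ge3$. Then the hypothesis of Proposition 2.1 holds with $E=\log J+CP\log\log(Kn)$. In particular,*
$$\mathcal R_n(\mathcal M)\le C\,\frac{\log J+P\log\log(Kn)}n .$$

*Proof.* Fix a chart $F_j$ and $\theta\in[-1,1]^P$. Apply Cauchy's estimate to $\zeta\mapsto F_j(\zeta\theta)$ on $|\zeta|<2$. The homogeneous Taylor term of degree $s$ has norm at most $K2^{-s}$ at $\theta$. Thus the real part of the Taylor polynomial of degree $D=\lceil\log_2(1600Kn)\rceil$ approximates every density in this chart to within $1/(1600n)$ in $L^1$.

For $r\ge n^{-1/2}$, Theorem 3.2 shows that each chart contributes at most $(2D)^{CP}$ points to a local packing. Sum over the $J$ charts. ∎

Under a stronger norm, the dependence on $n$ disappears from the entropy.

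**Theorem 4.2** (Proof in Appendix A.2). *Suppose that every density in $\mathcal M$ is bounded below by a function $q>0$, and that $\mathcal M$ is compact analytic in $L^2(d\lambda/q)$. Then $(\mathcal M,H)$ has a bi-Lipschitz embedding into a finite-dimensional Euclidean space, and $\mathcal R_n(\mathcal M)\le C_{\mathcal M}/n$.*

Gaussian mixtures realize both behaviors.

**Theorem 4.3** (Proof in Appendices A.3 and A.4). *Let $k\ge2$ and $d\ge1$, and write $\mathcal R_n=\mathcal R_n(\mathcal G_{k,d}(R,\kappa))$. Put $P=kd$ if $\kappa=1$, and $P=kd^2$ otherwise.*

1. *For all $n\ge6$, including when $R=\infty$,*
$$\mathcal R_n\le C\,\frac{P\log(kd\kappa\log n)}n .$$
2. *If $R<\infty$ and $\kappa<2$, then $\mathcal R_n\asymp1/n$.*
3. *For all sufficiently large $n$,*
$$\mathcal R_n\ge c\,\frac{kd^2\log\log n}n\ \ \text{ if }\kappa\ge2,\qquad\quad\mathcal R_n\ge c\,\frac{kd\log\log n}n\ \ \text{ if }R=\infty .$$
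4. *With arbitrary means and arbitrary positive definite covariances, the minimax risk is $\asymp(\log n)/n$.*

For large $n$, parts 1 and 3 agree up to absolute constants when $\kappa\ge2$, and also when $\kappa=1$ and $R=\infty$. The lower bounds apply to Kullback–Leibler risk as well, since it dominates $H^2$.

The threshold has a simple explanation. Add a very light component $\psi=\mathcal N(\mu,\Sigma)$ to the standard Gaussian density $\phi$. The evidence for its presence is distributed in space like $\psi^2/\phi$. For bounded $\mu$ and $\Sigma\preceq\kappa I$ with $\kappa<2$, this evidence stays near the origin. As $\Sigma$ approaches $2I$, it can move to the edge of the sample, at distance about $\sqrt{\log n}$. This leaves room for polylogarithmically many nearly orthogonal alternatives.

We next consider regression. Let $Y=f_\theta(X)+\mathcal N(0,1)$, where $X$ has a known distribution $\nu$ on $[-1,1]^d$. Here $f_\theta$ is a tanh network with $L$ affine layers, a linear output, and $P$ parameters in $[-B,B]$, where $B\ge1$. All layers, including the input, have width at most $W$. The squared Hellinger distance between the laws of $(X,Y)$ under $f$ and $f'$ is $2\,\mathbb E[1-e^{-(f-f')^2/8}]$. This is within absolute constants of $\mathbb E\min\{1,(f-f')^2\}$.

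**Corollary 4.4.** *For every $\nu$ and $n\ge3$, this model satisfies*
$$\mathcal R_n\le C\,\frac{P\,\big(L\log(2WB)+\log\log n\big)}n .$$
*For each fixed architecture, $B$ and $\nu$, it also satisfies $\mathcal R_n=O(1/n)$.*

*Proof.* Let $\delta=(2WB)^{-L}/16$, and perturb each parameter by a complex number of modulus at most $2\delta$. On $|\operatorname{Im}z|\le1/2$ we have $|\tanh'z|\le2$. By induction, the largest change $e_l$ of a preactivation in layer $l$ satisfies $e_l\le8W\delta+2WBe_{l-1}$, with $e_0=0$, and stays at most $1/2$.

The output is therefore holomorphic, with imaginary part at most $1/2$. Take $\lambda=\nu\otimes dy$. Since $|\phi(y-z)|=\phi(y-\operatorname{Re}z)\,e^{(\operatorname{Im}z)^2/2}$, the model is $(P,\lceil B/\delta\rceil^P,2)$-analytic, and Theorem 4.1 applies.

Theorem 4.2 applies with $q(x,y)=\phi(|y|+(W+1)B)$, because $|\phi(y-z)|^2/q$ has an integrable envelope for bounded $z$. ∎

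Analyticity is essential here. For $X$ uniform on $[0,1]$, three ReLU units with parameters in $[-2,2]$ represent any hat function $(w-|x-a|)_+$ supported in $[0,1]$. There are $\lfloor1/(2w)\rfloor$ hats with disjoint supports, each of squared norm $2w^3/3$. Fano's inequality with $w^3=(\log n)/(2n)$ gives risk at least $c(\log n)/n$ for large $n$.

## 5 Conclusion

For compact analytic models, singularities cost at most a factor of $\log\log n$ over the parametric rate. Two Gaussians on the line, with bounded means and variances in $[1,2]$, already incur this cost.

Our estimators are based on tests and are not claimed to be computationally efficient. The constant in Theorem 4.2 is not effective. For $R=\infty$ and $1<\kappa<2$, we determine the rate in $n$, but only place its coefficient between $kd$ and $kd^2$.

## Appendix A: Proofs

### A.1 Packings of polynomial families

*Proof of Theorem 3.2.* We first translate the hypotheses into bounds on a functional of differences. We then show that (1) provides the tests required by Lemma 3.1.

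**Step 1: A surrogate for the Hellinger distance.** With the convention $0/0=0$, define
$$\Phi(h)=\frac1{r^2}\int\frac{h^2}{f+|h|}\,d\lambda .$$
The integrand is $1$-Lipschitz in $h$, so $|\Phi(h)-\Phi(h')|\le r^{-2}\|h-h'\|_1$. Also, $\Phi(sh)\le s\Phi(h)$ for $0\le s\le1$.

Since $f+|g-f|\ge\max(f,g)\ge(\sqrt f+\sqrt g)^2/4$, we have $\Phi(g_i-f)\le4$.

Fix $i\ne j$, and put $h=g_i-g_j$ and $Z=\{g_i<f/4\}$. On $Z$ we have $(\sqrt f-\sqrt{g_i})^2\ge f/4$. Therefore
$$\int_Zf\le4r^2,\qquad\int_Zg_i\le r^2,\qquad\int_Zg_j\le2\int_Zf+2r^2\le10r^2 .$$
Thus $\int_Z(f+|h|)\le16r^2$, and Cauchy–Schwarz gives
$$\int_Z(\sqrt{g_i}-\sqrt{g_j})^2\le\int_Z|h|\le4r^2\sqrt{\Phi(h)} .$$
Outside $Z$ we have $f+|h|\le5(g_i+g_j)$, so $(\sqrt{g_i}-\sqrt{g_j})^2\le5h^2/(f+|h|)$. Adding the two parts gives $1/4<4\sqrt{\Phi(h)}+5\Phi(h)$. This forces $\Phi(h)>1/400$.

Fix pointwise representatives of $f$ and of the coefficients of $Q$, and set $h_i=Q(\theta_i)-f$. The approximation hypothesis now yields
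$$\Phi(h_i)\le5,\qquad\Phi(h_i-h_j)\ge1/800\quad(i\ne j).\tag{2}$$

**Step 2: The conditional variance.** Let $a_h(x,u)=h(x)/(f(x)+u)$ and $d\pi=r^{-2}d\lambda\,du$. The integral $\int_0^\infty\min(1,a_h^2)\,du$ equals $h^2/f$ where $|h|\le f$, and $2|h|-f$ elsewhere. Hence
$$\Phi(h)\le\int\min(1,a_h^2)\,d\pi\le4\Phi(h).\tag{3}$$
By (2), (3) and $\sigma$-finiteness, there is a set $\Omega$ with $\pi(\Omega)<\infty$ such that
$$\int_\Omega\min(1,a_{h_i-h_j}^2)\,d\pi\ge1/1000\qquad\text{for all }i\ne j .$$
Define $\ell$ by (1), using the Poisson process on $\Omega$. The sum is almost surely finite and is linear in $h$. Given the process, $\ell(h)$ is a centered Gaussian with variance $S(h)=\sum_la_h(X_l,U_l)^2$.

For $\tau\ge1$, (2) and (3) give
$$\mathbb P\big(S(h_i)\ge\tau^2\big)\le\mathbb E\sum_l\min\big(1,\tau^{-2}a_{h_i}(X_l,U_l)^2\big)\le4\Phi(h_i/\tau)\le20/\tau .$$
The Laplace functional of the Poisson process and the bound $1-e^{-s}\ge\min(1,s)/2$ give
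$$\mathbb E\,e^{-S(h_i-h_j)}=\exp\Big(-\int_\Omega\big(1-e^{-a^2_{h_i-h_j}}\big)\,d\pi\Big)\le e^{-1/2000}.$$
Put $\alpha=(1-e^{-1/2000})/2$. Since $1-e^{-S}\le\alpha+\mathbf 1\{S\ge\alpha\}$, we obtain $\mathbb P(S(h_i-h_j)\ge\alpha)\ge\alpha$. Take $\tau=40/\alpha$. Then, with probability at least $\alpha/2$, both $S(h_i)\le\tau^2$ and $S(h_i-h_j)\ge\alpha$ hold.

**Step 3: The threshold.** Condition on a realization of the process for which both inequalities hold. Then $|\ell(h_i)|\le2\tau$ with probability at least $0.95$, and $|\ell(h_i)-\ell(h_j)|\ge\sqrt\alpha/2$ with probability at least $0.6$. So both events occur with probability at least $1/2$.

In that case, an independent variable $T$, uniform on $[-3\tau,3\tau]$, falls strictly between $\ell(h_i)$ and $\ell(h_j)$ with probability at least $\sqrt\alpha/(12\tau)$. The affine functional $g\mapsto\ell(g-f)-T$ therefore satisfies Lemma 3.1 with the absolute constant $\beta=\alpha^{3/2}/(48\tau)$. ∎

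### A.2 The parametric rate

Finitely many measurements identify the members of an analytic family (Sontag, 2002; Amir et al., 2023). Grohs and Trödler (2026) prove a stable version for tanh networks at regular parameters. We need stability at singular parameters too. The ideal-theoretic argument below is in the spirit of Bernstein inequalities for analytic families (Roytwarf & Yomdin, 1997).

**Lemma A.1.** *Let $G$ be a real-analytic map from a neighborhood of a compact set $Z\subset\mathbb R^s$ into a Banach space $\mathcal B$. Let $\Lambda\subset\mathcal B^*$ be a linear subspace that separates points. Then there are $\ell_1,\dots,\ell_m\in\Lambda$ such that*
$$\|G(z)\|\le\sum_{i=1}^m|\ell_i(G(z))|\qquad\text{for all }z\in Z .$$

*Proof.* By compactness and rescaling, it suffices to prove the inequality near each $z_0\in Z$, up to a constant factor.

The ring of real-analytic germs at $z_0$ is Noetherian and local. Let $\mathfrak m$ be its maximal ideal. The ideal $\mathcal I$ generated by $\{\ell\circ G:\ell\in\Lambda\}$ is generated by finitely many of these germs, say $\ell_1\circ G,\dots,\ell_m\circ G$. Put $b(z)=\sum_i|\ell_i(G(z))|$.

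Take any $\ell\in\mathcal B^*$ and $N\ge1$. The Taylor coefficients of $G$ at $z_0$ of order below $N$ span a finite-dimensional space. Since $\Lambda$ separates points, some element of $\Lambda$ agrees with $\ell$ on that space. Thus $\ell\circ G\in\mathcal I+\mathfrak m^N$ for every $N$. Krull's intersection theorem gives $\ell\circ G\in\mathcal I$. Consequently $|\ell(G(z))|\le C_\ell\,b(z)$ in a neighborhood of $z_0$ that may depend on $\ell$.

Suppose that the local claim fails. Then there are $z_j\to z_0$ with $\|G(z_j)\|>j\,b(z_j)$. Set $v_j=j\,G(z_j)/\|G(z_j)\|$. For every $\ell\in\mathcal B^*$, we have $|\ell(v_j)|\le C_\ell$ for all large $j$. Since $\|v_j\|=j$, this contradicts the uniform boundedness principle. ∎

*Proof of Theorem 4.2.* Let $\mathcal B=L^2(d\lambda/q)$ and $\mathcal M=F(\Theta)$. Since $\int q\le1$, we have $\|h\|_1\le\|h\|_{\mathcal B}$. Integration against bounded measurable functions thus defines a subspace $\Lambda\subset\mathcal B^*$, and it separates points.

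Apply Lemma A.1 to $G(\theta,\theta')=F(\theta)-F(\theta')$ on $\Theta\times\Theta$, and put $T=(\ell_1,\dots,\ell_m)$. For $p,p'\in\mathcal M$,
$$H(p,p')\le\|p-p'\|_{\mathcal B}\le\|Tp-Tp'\|_{\ell_1^m}\le C_{\mathcal M}\|p-p'\|_1\le2C_{\mathcal M}H(p,p').$$
The first inequality uses $p,p'\ge q$. So $T$ is bi-Lipschitz on $\mathcal M$. A volume comparison in $\mathbb R^m$ bounds $N(\mathcal M,r)$ independently of $r$, and Proposition 2.1 completes the proof. ∎

### A.3 Upper bounds for Gaussian mixtures

*Proof of Theorem 4.3, part 1.* We construct charts for mixtures whose means lie in $k$ balls. We then use half of the sample to find the balls.

**Charts.** Parametrize a component $\phi_{\mu,A}$ by its mean and its precision matrix $A=\Sigma^{-1}$. Let $\delta=1/(8d^2\kappa)$, and fix real $(\mu_0,A_0)$ with $\kappa^{-1}I\preceq A_0\preceq I$. Let $\mu$ and the symmetric matrix $A$ be complex, with entries within $2\delta$ of those of $\mu_0$ and $A_0$. Set
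$$y=A_0^{1/2}(x-\mu_0),\qquad v=A_0^{1/2}(\mu-\mu_0),\qquad\Delta=A_0^{-1/2}AA_0^{-1/2}-I .$$
Then $|v|\le1$ and $\|\Delta\|\le1/(4d)$, so
$$\operatorname{Re}\,(y-v)^\top(I+\Delta)(y-v)\ge\Big(1-\frac1{4d}\Big)|y-\operatorname{Re}v|^2-2 .$$
The function $\det(I+\Delta)^{1/2}=\exp(\frac12\operatorname{tr}\log(I+\Delta))$ is holomorphic, with modulus at most $e^{1/8}$. Hence $\phi_{\mu,A}$ is holomorphic in $L^1$ on this polydisc, and
$$\|\phi_{\mu,A}\|_1\le e^{9/8}\Big(1-\frac1{4d}\Big)^{-d/2}\le4 .$$

Let $\rho=\sqrt\kappa\,(\sqrt d+2\sqrt{\log n})$. For a union $V$ of at most $k$ balls of radius $4\rho$, let $\mathcal M_V$ consist of the mixtures in $\mathcal G_{k,d}(\infty,\kappa)$ with all means in $V$. The admissible pairs $(\mu,A)$ are covered by at most
$$k\,(C\rho/\delta)^d\,(C/\delta)^{d(d+1)/2}$$
cubes of radius $\delta$ with admissible centers. If $\kappa=1$, we fix $A=I$ and omit the last factor.

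A chart is obtained by choosing one cube for each component, and using the weights as $k$ further coordinates. Thus $\mathcal M_V$ is $(P',J,8k)$-analytic, with $P'\le3P$ and $\log J\le CP\log(kd\kappa\log n)$. By Theorem 4.1, Proposition 2.1 applies to $\mathcal M_V$ with $\lceil n/2\rceil$ samples and
$$E=CP\log(kd\kappa\log n).$$

**Localization.** Use the first $n_1=\lfloor n/2\rfloor$ observations. By Gaussian concentration, with probability at least $1-1/n$, each lies within $\rho$ of the mean of the component that generated it. Call this event $\mathcal E$.

Greedily select a maximal subset of these observations with pairwise distances above $2\rho$. On $\mathcal E$ it has at most $k$ points. In any case keep at most $k$ of them, round them to $\mathbb Z^d$, and let $V$ be the union of the balls of radius $4\rho$ around the rounded points.

On $\mathcal E$, the set $V$ contains the mean of every component that was sampled. The total weight $\omega$ of the unsampled components satisfies
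$$\mathbb E\,\omega=\sum_iw_i(1-w_i)^{n_1}\le k/n_1 .$$
Moving their means into $V$ changes the true density $p$ by at most $2\omega$ in $L^1$. Therefore
$$\mathbb E\inf_{g\in\mathcal M_V}H^2(p,g)\le2k/n_1+2/n .$$
Conditionally on $V$, apply Proposition 2.1 to the remaining observations, and take expectations. ∎

*Proof of part 2.* Every mixture in the model is bounded below by
$$q(x)=(2\pi\kappa)^{-d/2}e^{-(|x|+R)^2/2}.$$
Choose $b$ with $1/2<b<1/\kappa$. On a small complex neighborhood of the compact parameter set, $|\phi_{\mu,A}(x)|$ is at most a constant times $e^{-b|x|^2/2}$. This envelope lies in $L^2(dx/q)$, because $b>1/2$. Theorem 4.2 gives the upper bound.

The lower bound is the two-point bound for $\mathcal N(0,I)$ and $\mathcal N(\mu,I)$ with $|\mu|=\min(R,n^{-1/2})$. ∎

### A.4 Lower bounds for Gaussian mixtures

Fix $k$ and $d$, let $\phi$ be the standard Gaussian density, and put $t=\sqrt{\log n}$. All limits are taken as $n\to\infty$.

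**Lemma A.2.** *For each $n$, let $\gamma_1,\dots,\gamma_M$ be densities, where $M\to\infty$ and $\log M=O(\log n)$. Suppose that $\gamma_j\le n^{1/4}\phi(0)$ and that, uniformly in $i\ne j$,*
$$\int_{|x|>t}\gamma_j\to0,\qquad\int\sqrt{\gamma_i\gamma_j}\to0,\qquad\int\sqrt{\gamma_j\phi}\to0 .$$
*Let $\psi_j$ be the density proportional to $\sqrt{\gamma_j\phi}$. For large $n$, the class of mixtures of $\phi$ with $k-1$ of the $\psi_j$ has minimax risk at least $c\,k(\log M)/n$.*

*Proof.* Put $s=k-1$ and $\eta^2=(\log M)/(32n)$. Define
$$u_j=\sqrt{\gamma_j/\phi},\qquad a_j=\int u_j\phi,\qquad v_j=u_j-a_j .$$
The $u_j$ are unit vectors in $L^2(\phi)$. By the three limits, the Gram matrix of the $v_j$ tends to the identity, uniformly over its entries. The same holds when the integrals are restricted to $|x|\le t$.

For $S\subset\{1,\dots,M\}$ with $|S|=s$, let
$$p_S=\Big(1+\eta\sum_{j\in S}v_j\Big)\phi=\Big(1-\eta\sum_{j\in S}a_j\Big)\phi+\eta\sum_{j\in S}a_j\psi_j .$$
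For large $n$ this is a mixture of the required form, and
$$\mathrm{KL}(p_S\|\phi)\le\chi^2(p_S\|\phi)\le2s\eta^2 .$$
On $|x|\le t$ we have $u_j^2\le n^{1/4}e^{t^2/2}=n^{3/4}$. Since $s\eta n^{3/8}\to0$, we get $p_S\le2\phi$ there. Hence, for large $n$,
$$H^2(p_S,p_{S'})\ge\int_{|x|\le t}\frac{(p_S-p_{S'})^2}{8\phi}\ge\frac{\eta^2\,|S\triangle S'|}{16}.$$

There are at least $(M/s)^s$ sets $S$. For each, at most $2^sM^{s/2}$ sets $S'$ satisfy $|S\triangle S'|<s$. For large $n$, a greedy choice therefore gives at least $M^{s/4}$ sets with pairwise $|S\triangle S'|\ge s$. By Fano's inequality, every test among the corresponding densities errs with probability at least
$$1-\frac{2ns\eta^2+\log2}{(s/4)\log M}=\frac34-o(1).$$
These densities are pairwise at squared distance at least $s\eta^2/16$. The minimax risk is thus at least $s\eta^2/128$ for large $n$. ∎

*Proof of Theorem 4.3, part 3.* If $\gamma=\mathcal N(m,\Gamma)$, then the density proportional to $\sqrt{\gamma\phi}$ is
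$$\psi=\mathcal N\big((I+\Gamma)^{-1}m,\ 2(I+\Gamma^{-1})^{-1}\big).\tag{4}$$
When $\Gamma\succeq I$, we have $\gamma\le\phi(0)$, and the covariance of $\psi$ lies between $I$ and $2I$. We also use the identity
$$\int\sqrt{\mathcal N(m,\sigma^2I)\,\mathcal N(m',\sigma^2I)}=e^{-|m-m'|^2/(8\sigma^2)}.\tag{5}$$
We apply Lemma A.2 to three families.

**Case $R=\infty$.** Take $\Gamma=I$, and let $m$ range over the nonzero points of $\sqrt t\,\mathbb Z^d$ with $|m|\le t/2$. The mass outside $|x|\le t$ tends to zero. By (5), both affinities in the lemma are at most $e^{-t/8}$. Each $\psi$ has covariance $I$, and $\log M\sim\frac d2\log t$.

**Case $\kappa\ge2$, $d=1$.** Take $\Gamma=t^{3/2}$, and let $m$ range over $t^{7/8}\mathbb Z\cap[-t/2,t/2]$. The standard deviation $t^{3/4}$ is $o(t)$, so the tail condition holds. Pairwise affinities are at most $\exp(-t^{1/4}/8)$. Also,
$$\int\sqrt{\gamma\phi}\le\|\gamma\|_\infty^{1/2}\int\sqrt\phi\to0.\tag{6}$$
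By (4), the mean of $\psi$ has modulus at most $t^{-1/2}$, which is below $R$ for large $n$. Here $\log M\sim\frac18\log t$.

**Case $\kappa\ge2$, $d\ge2$.** Write $x=(y,z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. For each $d_2\times d_1$ matrix $A$ with entries in $t^{-1/4}\mathbb Z\cap[0,1/d]$, let $\gamma_A$ be the centered Gaussian given by
$$y\sim\mathcal N(0,tI),\qquad z\mid y\sim\mathcal N(Ay,4I).$$
Since $\|A\|\le1/2$, its precision form satisfies $|y|^2/t+|z-Ay|^2/4\le|x|^2$ for $t\ge2$. So $\Gamma\succeq I$, and $\psi$ is an admissible component with mean zero.

The tail condition holds because $\operatorname{tr}\Gamma=O(t)$, and (6) holds because $\|\gamma_A\|_\infty\to0$. If $A\ne A'$, some coordinate of $(A-A')y$ has variance at least $\sqrt t$. By (5),
$$\int\sqrt{\gamma_A\gamma_{A'}}=\mathbb E_y\,e^{-|(A-A')y|^2/32}\le(1+\sqrt t/16)^{-1/2}\to0 .$$
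Here $\log M\sim\frac14d_1d_2\log t$, and $d_1d_2\ge d^2/5$.

Since $\log t=\frac12\log\log n$, Lemma A.2 gives the stated bound in each case. ∎

*Proof of part 4.* Let $\sigma=n^{-1/(4d)}$, and take $\gamma=\mathcal N(m,\sigma^2I)$ for $m\in\sqrt\sigma\,\mathbb Z^d$ with $|m|\le1$. Then $\|\gamma\|_\infty=n^{1/4}\phi(0)$, and the tail condition holds. Pairwise affinities are at most $e^{-1/(8\sigma)}$, and $\int\sqrt{\gamma\phi}=O(\sigma^{d/2})$. Since $\log M\sim\frac18\log n$, Lemma A.2 gives the lower bound $c\,k(\log n)/n$.

The matching upper bound is known. For fixed $k$ and $d$, Gaussian mixture densities form a VC-subgraph class (Karpinski & Macintyre, 1997), so the bound of Baraud and Birgé (2018) stated in Section 2.2 applies. ∎
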